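\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{propo}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{center}
{\Large Continuous Normalized Pinning Control Avoids Chattering\\[2pt]
on All Heterogeneous Directed Networks\\[2pt]
Only for Euclidean Norms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether the norm matters in the finite time pinning law $cy/\|y\|^{\alpha}$ when the nodes have different bounded, uniformly continuous dynamics. For $0<\alpha<1$, high gain makes the velocity errors small on every directed network rooted at the pinned node if and only if the norm is Euclidean. For any other norm, including $L_1$, there is a directed ring with constant mismatches on which almost every solution chatters forever, with an amplitude bounded below independently of the gain. For the $L_1$ norm on $\R^n$, $n\ge3$, and undirected graphs, the exponent above which the steady state can be linearly unstable is of order $1/\sqrt{\ln n}$, and equals $2/3$ for $n=4$. For $\alpha=1$ and $n\ge 3$, every gain above the mismatch along the target gives local finite time synchronization on every rooted network if and only if the norm is Euclidean.
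\end{abstract}

\section{Introduction}

A linearly coupled network of $m$ nonidentical nodes has the form
\begin{align*}
\dot x_i(t)=f_i(x_i(t))+c\sum_{j=1}^m a_{ij}x_j(t),\qquad x_i(t)\in\R^n .
\end{align*}
In pinning synchronization, all nodes should follow a solution of $\dot s=f_0(s)$ that only the first node observes. With a pinning strength $\varepsilon>0$, the signals available to the nodes are
\begin{align*}
y_1=\sum_{j=1}^m a_{1j}x_j-\varepsilon(x_1-s),\qquad y_i=\sum_{j=1}^m a_{ij}x_j,\quad i=2,\cdots,m .
\end{align*}
For identical nodes, the feedback $cy_i$ gives exponential convergence when $c$ is large \cite{Chen07}. To converge in finite time, Chen, Lu and Liu \cite{CLL} (see also \cite{LLC}) proposed the algorithm
\begin{align}\label{alg}
\dot x_i(t)=f_i(x_i(t))+c\,\frac{y_i(t)}{\|y_i(t)\|^{\alpha}},\qquad i=1,\cdots,m,
\end{align}
with the $L_1$ norm in the denominator. They treat identical nodes for $0<\alpha\le1$, and nonidentical nodes for the discontinuous case $\alpha=1$ with large $c$.

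Several related laws have been studied. Componentwise powers are used in \cite{Xiao}. Integrators on undirected graphs with the law $y/\|y\|_p$ are treated in \cite{Wei}, where the criterion for finite time consensus is the same for all $p$. Critical gains of discontinuous coupling for nonidentical nodes are estimated in \cite{Cor}, and directed networks whose leader has a bounded input are considered in \cite{Lv}. For nonidentical nodes on undirected graphs, \cite{Lee} obtains prescribed accuracy with bounded inputs, and suggests a gain depending on the $L_\infty$ norm for vector states. In these works the choice of norm appears to be a matter of convenience. The basic estimate of \cite{CLL} also holds in every norm.

The usual reason for choosing $\alpha<1$ is to avoid chattering. With nonidentical nodes an error of order $c^{-1/(1-\alpha)}$ then remains, and one expects each control to settle near the value that cancels the mismatch. Continuous power laws are known to chatter when actuator dynamics are present \cite{BF}, but (\ref{alg}) contains no actuator, delay or noise. This leads to the following question.

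\medskip
\emph{Is the continuous algorithm (\ref{alg}) free of chattering on heterogeneous networks, and does the answer depend on the norm?}
\medskip

We show that the norm decides the answer. For bounded, uniformly continuous $f_i$ and each $0<\alpha<1$, the algorithm is chattering-free on all rooted directed networks if the norm is Euclidean (Theorem~\ref{thE}). For every other norm there is one ring on which it chatters at every gain, from almost every initial state, under arbitrarily small constant mismatches (Theorem~\ref{thN}). For the $L_1$ norm, symmetric coupling protects the steady state from linear instability up to an exponent of order $1/\sqrt{\ln n}$ and no further (Theorem~\ref{thU}). For $\alpha=1$ and $n\ge3$, Euclidean norms are the only ones for which every gain above the mismatch always gives local synchronization (Theorem~\ref{thD}).

Some of the tools are classical. The Lyapunov functions for Euclidean norms are of Persidskii type \cite{KB}. Loss of stability in large networks is known for higher order consensus \cite{Teg}; here it occurs for first order nodes. A static relative of our characterizations is the theorem of de Figueiredo and Karlovitz \cite{FK} that, in dimension at least three, the radial retraction onto the unit ball is nonexpansive only for Euclidean norms.

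\section{Basic concepts and background}

Let $\|\cdot\|$ be a norm on $\R^n$. It is called \emph{Euclidean} if it comes from an inner product $\langle\cdot,\cdot\rangle$. Throughout, $f_0,\cdots,f_m$ are bounded and uniformly continuous. Until Section 5 we take $0<\alpha<1$ and write
\begin{align*}
\varphi(y)=y/\|y\|^{\alpha},\qquad \varphi(0)=0,\qquad \beta=\alpha/(1-\alpha).
\end{align*}
The map $\varphi$ is a homeomorphism of $\R^n$ with sublinear growth, so solutions of (\ref{alg}) exist for all $t\ge0$. We do not assume that they are unique.

\begin{Definition}
A network consists of a number $\varepsilon>0$ and a matrix $A=(a_{ij})$ with zero row sums and $a_{ij}\ge0$ for $i\neq j$, such that every node can be reached from node $1$ along edges $j\to i$ with $a_{ij}>0$. It is undirected if $A$ is symmetric. The matrix $\tilde A=(\tilde a_{ij})$ is obtained by subtracting $\varepsilon$ from $a_{11}$.
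\end{Definition}

The matrix $-\tilde A$ is a nonsingular M-matrix. Hence \cite[Ch.~6]{BP} there are positive numbers $\theta_i,\theta^\star,p_i,\mu$, with $\sum_i\theta_i=1$, such that
\begin{align}\label{M}
\sum_{i}\theta_i\tilde a_{ij}\le-\theta^\star\ \text{ for all } j,\qquad
\sum_{i,j}p_i\tilde a_{ij}\langle w_i,w_j\rangle\le-\mu\sum_i\langle w_i,w_i\rangle
\end{align}
for all vectors $w_i$ of any inner product space. Denote the \emph{velocity errors} by $v_i=\dot x_i-\dot s$. Then
\begin{align*}
y_i=\sum_j\tilde a_{ij}(x_j-s),\qquad \dot y_i=\sum_j\tilde a_{ij}v_j,\qquad v_i=f_i(x_i)-f_0(s)+c\varphi(y_i).
\end{align*}

The estimate of \cite{CLL} shows that the position errors are small in every norm.

\begin{propo}\label{pos}
Let $V=\sum_i\theta_i\|y_i\|$. There is $K>0$, independent of $c$, such that $V(t)\le Kc^{-1/(1-\alpha)}$ for all $t\ge 2V(0)^\alpha/(\alpha c\theta^\star)$.
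\end{propo}
\noindent{\bf Proof}~~Let $M>0$ bound all the norms $\|\sum_j\tilde a_{ij}(f_j(x_j)-f_0(s))\|$. Since $\varphi(y_i)$ is a nonnegative multiple of $y_i$, the upper right derivative satisfies $D^+\|y_i\|\le M+c\sum_j\tilde a_{ij}\|y_j\|^{1-\alpha}$. By (\ref{M}), $D^+V\le M-c\theta^\star V^{1-\alpha}$. Take $K=(2M/\theta^\star)^{1/(1-\alpha)}$. Then $D^+V\le-\frac12c\theta^\star V^{1-\alpha}$ whenever $V\ge Kc^{-1/(1-\alpha)}$, and integration gives the claim. \qed

\medskip
After this transient, the mean of $v_i$ over any interval of fixed length tends to zero as $c\to\infty$. A velocity error that does not become small must therefore vary rapidly.

\begin{Definition}
Algorithm (\ref{alg}) is chattering-free if for all $R,t_0,\eta>0$ there is $c_0$ such that, for $c\ge c_0$, every solution with $\max_i\|x_i(0)-s(0)\|\le R$ satisfies $\max_i\|v_i(t)\|\le\eta$ for all $t\ge t_0$.
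\end{Definition}

For constant vectors $b_1,\cdots,b_m\in\R^n$, consider the \emph{frozen system}
\begin{align}\label{fr}
\dot z_i=\sum_j\tilde a_{ij}\big(b_j+\varphi(z_j)\big),\qquad i=1,\cdots,m .
\end{align}
Its only equilibrium is $z_i^*=\varphi^{-1}(-b_i)$. We may prescribe $z^*$ freely and recover $b$ from it. If $f_0\equiv0$ and $f_i\equiv\rho b_i$ with $\rho>0$, the solutions of (\ref{alg}) correspond to those of (\ref{fr}) through
\begin{align}\label{scale}
y(t)=\lambda z(\rho t/\lambda),\qquad v_i=\rho\big(b_i+\varphi(z_i)\big),\qquad \lambda=(\rho/c)^{1/(1-\alpha)} .
\end{align}

Let $\mathcal D$ be the set of points where the norm is differentiable, and let $g(y)$ be its gradient. The set $\mathcal D$ has full measure and does not contain $0$. For $y\in\mathcal D$, the matrix $P(y)=y\,g(y)^T/\|y\|$ is a projection, and the derivative of $\varphi$ is $\|y\|^{-\alpha}(I-\alpha P(y))$. The inverse of this derivative is
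\begin{align*}
T(y)=\|y\|^{\alpha}\big(I+\beta P(y)\big).
\end{align*}
Thus, if all $z_i^*\in\mathcal D$, a number $\zeta\in\C$ is an eigenvalue of the Jacobian of (\ref{fr}) at $z^*$ exactly when
\begin{align}\label{eig}
\sum_j\tilde a_{ij}\xi_j=\zeta\,T(z_i^*)\xi_i,\qquad i=1,\cdots,m,
\end{align}
has a nonzero solution with $\xi_i\in\C^n$. We call $z^*$ \emph{linearly unstable} if all $z_i^*\in\mathcal D$ and some eigenvalue has positive real part.

\begin{propo}\label{crit}
(i) Suppose that for every $b$ there is a $C^1$ function $W$ which attains its minimum at $z^*$ and whose derivative along (\ref{fr}) is negative for $z\neq z^*$. Then (\ref{alg}) is chattering-free.

(ii) Suppose that $z^*$ is linearly unstable. Then there is a ball $U_0$ centred at $z^*$ such that the initial values of the solutions of (\ref{fr}) that stay in $U_0$ forever form a null set $Z_0$. Moreover, (\ref{alg}) with $f_0\equiv 0$, $f_i\equiv b_i$ is not chattering-free.
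\end{propo}
\noindent{\bf Proof}~~(i) Otherwise there are gains $c_k\to\infty$, times $t_k\ge t_0$ and solutions $x^k$ with bounded initial errors such that $\max_i\|v_i^k(t_k)\|>\eta$. Put $\lambda_k=c_k^{-1/(1-\alpha)}$ and $z^k(\tau)=y^k(t_k+\lambda_k\tau)/\lambda_k$. By Proposition~\ref{pos}, for large $k$ the $z^k$ are uniformly bounded on $\tau\ge-t_0/(2\lambda_k)$. They solve (\ref{fr}) with $b_i$ replaced by
\begin{align*}
b_i^k(\tau)=f_i\big(x_i^k(t_k+\lambda_k\tau)\big)-f_0\big(s(t_k+\lambda_k\tau)\big).
\end{align*}
For bounded $\tau$, both arguments are within $O(\lambda_k)$ of $s(t_k)$. So, along a subsequence, $b^k$ converges locally uniformly to a constant $b$. By the Arzel\`a--Ascoli theorem, a further subsequence of $z^k$ converges to a bounded solution $z$ of (\ref{fr}) on all of $\R$, with $\max_i\|b_i+\varphi(z_i(0))\|\ge\eta$.

The function $W(z(\tau))$ is bounded and nonincreasing, so its derivative tends to zero along some sequence $\tau_l\to-\infty$. This forces $z(\tau_l)\to z^*$. Hence $W(z(\tau))\equiv\min W$ and $z\equiv z^*$, a contradiction.

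(ii) A convex function that is differentiable at a point is strictly differentiable there. So the right side of (\ref{fr}) is $J(z-z^*)$, with $J$ the Jacobian, plus a remainder whose Lipschitz constant on a ball about $z^*$ tends to zero with the radius. Write $\xi=\xi^++\xi^-$ according to the eigenvalues of $J$ with positive and nonpositive real parts. There are $\gamma>0$ and an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, for which the two parts are orthogonal and
\begin{align*}
(J\xi^+,\xi^+)\ge3\gamma|\xi^+|^2,\qquad (J\xi^-,\xi^-)\le\gamma|\xi^-|^2 .
\end{align*}
Choose $U_0$ so that the remainder is $\gamma$-Lipschitz on it. If $\xi$ is the difference of two solutions in $U_0$, then $q=|\xi^+|^2-|\xi^-|^2$ satisfies $\dot q\ge4\gamma q$. If both solutions stay in $U_0$ forever, $q$ is bounded, so $q(0)\le0$. Thus $Z_0$ is a Lipschitz graph over a subset of a proper subspace, and it is null.

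Since $\varphi^{-1}$ is continuous, there is $\delta>0$ with
\begin{align}\label{delta}
\max_i\|b_i+\varphi(z_i)\|\ge\delta\qquad\text{for } z\notin U_0 .
\end{align}
There are initial values outside $Z_0$ arbitrarily close to $z^*$. By Gronwall's inequality their solutions first leave $U_0$ at arbitrarily late times. Now (\ref{scale}) and (\ref{delta}) give the last assertion. \qed

\section{The continuous algorithm on heterogeneous directed networks}

This section determines the norms for which (\ref{alg}) is chattering-free on every network.

\medskip
{\bf Firstly}, we consider Euclidean norms.

\begin{theorem}\label{thE}
Suppose that the norm is Euclidean and $0<\alpha<1$. Then (\ref{alg}) is chattering-free for every network and all bounded, uniformly continuous $f_0,\cdots,f_m$.
\end{theorem}
\noindent{\bf Proof}~~Define the convex $C^1$ function
\begin{align*}
W(z)=\sum_ip_i\Big(\frac{\|z_i\|^{2-\alpha}}{2-\alpha}+\langle b_i,z_i\rangle\Big).
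\end{align*}
Its gradient with respect to $z_i$ is $p_iw_i$, where $w_i=b_i+\varphi(z_i)$. So $W$ is minimal at $z^*$. By (\ref{M}), along (\ref{fr}),
\begin{align*}
\dot W=\sum_{i,j}p_i\tilde a_{ij}\langle w_i,w_j\rangle\le-\mu\sum_i\|w_i\|^2 .
\end{align*}
Proposition~\ref{crit}(i) applies. \qed

\medskip
{\bf Secondly}, we consider all other norms. The \emph{directed ring} has $a_{i,i-1}=1$ and $a_{ii}=-1$, with indices modulo $m$, and all other entries zero.

\begin{theorem}\label{thN}
Suppose that the norm is not Euclidean and $0<\alpha<1$. Then there are a directed ring, a pinning strength $\varepsilon>0$, vectors $b_1,\cdots,b_m$ and a number $\delta>0$ with the following property. Let $f_0\equiv0$ and $f_i\equiv\rho b_i$. For every $\rho>0$, every $c>0$ and almost every initial state, the solution of (\ref{alg}) is unique and
\begin{align*}
\limsup_{t\to\infty}\ \max_i\|\dot x_i(t)-\dot s(t)\|\ge\rho\delta .
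\end{align*}
\end{theorem}

The proof uses two propositions. The first turns the geometry of the norm into a spectral property. Note that each single matrix $T(y)$ has positive eigenvalues.

\begin{propo}\label{cone}
If the norm is not Euclidean, there are pairwise nonparallel $y^1,\cdots,y^k\in\mathcal D$, $k\ge2$, such that $T(y^1)+\cdots+T(y^k)$ has a nonreal eigenvalue.
\end{propo}
\noindent{\bf Proof}~~The pairs $(a,a')$ violating the parallelogram law form a nonempty open set. By Fubini's theorem, for almost every pair, $a\cos t+a'\sin t\in\mathcal D$ for almost every $t$. Hence there is a plane $E$ on which the norm is not Euclidean and almost every point of which lies in $\mathcal D$.

For $y\in E\cap\mathcal D$, the matrix $T(y)$ maps $E$ into itself. Let $\mathcal C$ be the set of finite sums of the restrictions $T(y)|_E$. Since $T(ry)=|r|^\alpha T(y)$ for $r\neq0$, it is a convex cone. We claim that the identity is an interior point of $\mathcal C$ in the space of linear maps of $E$.

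If not, separation gives a linear map $B\ne0$ of $E$ with $\tr B\le0$ and $\tr(BS)\ge0$ for all $S\in\mathcal C$. Taking $S=T(y)|_E$, we get
\begin{align*}
\beta\,g(y)^TBy\ge-\|y\|\tr B\ge0\qquad\text{for almost every } y\in E .
\end{align*}
By Fubini's theorem, $\|e^{tB}y\|$ is nondecreasing in $t$ for almost every $y\in E$, and by continuity for every $y\in E$. So for $t\ge0$ the map $e^{-tB}$ sends the unit disc of $E$ into itself. Its determinant $e^{-t\tr B}$ is at least $1$, so it sends the disc onto itself. Thus $e^{tB}$, $t\in\R$, is a nontrivial group of isometries of $E$. The nonzero orbits of a nontrivial bounded one-parameter linear group of the plane are ellipses. Hence the unit circle of $E$ is an ellipse, a contradiction.

So $\mathcal C$ contains a rotation through a small nonzero angle, which has nonreal eigenvalues. Terms with parallel vectors can be merged into one, and at least two terms must remain. \qed

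\medskip
The right side of (\ref{fr}) is not Lipschitz near $\Sigma=\{z: z_i=0\text{ for some } i\}$. This is the source of finite time convergence, and it could allow a set of positive measure to collapse onto the stable set of an unstable equilibrium. The second proposition excludes this.

\begin{propo}\label{avoid}
Let $n\ge2$. On a directed ring, suppose that $b_{i-1}$ and $b_i$ are linearly independent for every $i$. Then for almost every initial value the solution of (\ref{fr}) never meets $\Sigma$.
\end{propo}
\noindent{\bf Proof}~~Write (\ref{fr}) as
\begin{align*}
\dot z_i=F_i(z)=\varphi(z_{i-1})-d_i\varphi(z_i)+r_i ,
\end{align*}
where $d_1=1+\varepsilon$, $d_i=1$ for $i\ne1$, and $r_i=b_{i-1}-d_ib_i\ne0$.

\emph{Step 1: an incremental estimate.} Let $R=\|y\|\ge r=\|y'\|$ and $R>0$. Since $r^{1-\alpha}R^\alpha\le(1-\alpha)r+\alpha R$,
\begin{align*}
\|\varphi(y)-\varphi(y')-R^{-\alpha}(y-y')\|=R^{-\alpha}(r^{1-\alpha}R^\alpha-r)\le\alpha R^{-\alpha}\|y-y'\| .
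\end{align*}
For two solutions $z,z'$, put $\Delta_i=\|z_i-z_i'\|$, $\Phi_i=\|\varphi(z_i)-\varphi(z_i')\|$ and $R_i=\max\{\|z_i\|,\|z_i'\|\}$. Where $R_i>0$, the last inequality gives
\begin{align}\label{inc}
\Phi_i\le(1+\alpha)R_i^{-\alpha}\Delta_i,\qquad D^+\Delta_i\le\Phi_{i-1}-d_i(1-\alpha)R_i^{-\alpha}\Delta_i .
\end{align}
With $\kappa=(1-\alpha)/(1+\alpha)$, it follows that
\begin{align}\label{inc2}
D^+\Delta_i\le\Phi_{i-1}-\kappa\Phi_i ,
\end{align}
and this also holds where $R_i=0$.

\emph{Step 2: local null sets.} The set $\Sigma$ is covered by the $2m$ sets
\begin{align*}
\{z: z_i=0,\ F_i(z)\ne0\},\qquad \{z: z_{i-1}=\varphi^{-1}(-r_i)\},\qquad i=1,\cdots,m.
\end{align*}
Let $\Gamma$ be one of them. There are $j$ and $a$ such that $z_j=a$ on $\Gamma$, and either $a\ne0$ or $F_j\neq0$ on $\Gamma$. Each point of $\Gamma$ is the centre of a closed ball $U$ such that, for some $\tau>0$, every solution staying in $U$ on an interval $[0,t]$ with $t\le\tau$ satisfies
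\begin{align}\label{small}
2(\kappa^{1-m}+d_j)\int_0^t\|z_j\|^{-\alpha}\le\frac12 .
\end{align}
This is clear if $a\neq0$. In the other case, choose a linear functional $\ell$ of norm one with $\ell(F_j)\ge\gamma>0$ on $U$. Then $\|z_j(u)\|\ge\gamma|u-u_0|$ for some $u_0\in[0,t]$, and the integral is $O(\tau^{1-\alpha})$.

Let $Z$ be the set of initial values of solutions that, for some $t\le\tau$, stay in $U$ on $[0,t]$ and have $z_j(t)=a$. It is compact by the Arzel\`a--Ascoli theorem. Take two such solutions $z,z'$, with times $t\le t'$, whose initial values differ only in the $j$th block. For $i\ne j$, (\ref{inc2}) gives $\kappa\int_0^t\Phi_i\le\int_0^t\Phi_{i-1}$. Going around the ring, we get $\int_0^t\Phi_{j-1}\le\kappa^{1-m}\int_0^t\Phi_j$. By (\ref{inc}) and (\ref{small}), the total variation of $\Delta_j$ on $[0,t]$ is at most
\begin{align*}
\int_0^t(\Phi_{j-1}+d_j\Phi_j)\le\frac12\max_{[0,t]}\Delta_j .
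\end{align*}
Therefore
\begin{align*}
\Delta_j(0)\le2\Delta_j(t)=2\|z_j'(t')-z_j'(t)\|\le 2(t'-t)\max_U\|F_j\| .
\end{align*}
So when the other blocks are fixed, the section of $Z$ is a Lipschitz image of a subset of $[0,\tau]$. It is null in $\R^n$ because $n\ge2$. By Fubini's theorem, $Z$ is null.

\emph{Step 3: conclusion.} Cover each $\Gamma$ by the interiors of countably many such balls. If a solution starts outside $\Sigma$ and first meets $\Sigma$ at time $t_1$, then at some rational time before $t_1$ it lies in one of the countably many corresponding sets $Z$. Outside $\Sigma$ the field is locally Lipschitz, so its flow maps are locally bi-Lipschitz and preimages of null sets are null. Since $\Sigma$ itself is null, the proposition follows. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thN}}~~The norm is not Euclidean, so $n\ge2$. Take $y^1,\cdots,y^k$ from Proposition~\ref{cone}, and put $T_l=T(y^l)$ and $S=\sum_lT_l$. The real matrix $S$ has an eigenvalue $\nu$ with $\operatorname{Im}\nu>0$. On a ring with $m=kN$ nodes, let $z_1^*,\cdots,z_m^*$ be the list $y^1,\cdots,y^k$ repeated $N$ times, and let $b_i=-\varphi(z_i^*)$.

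For $\varepsilon=0$, equation (\ref{eig}) reads $\xi_{i-1}=(I+\zeta T(z_i^*))\xi_i$. It has a nonzero solution whenever
\begin{align*}
G(\zeta)=(I+\zeta T_1)\cdots(I+\zeta T_k)
\end{align*}
has the eigenvalue $e^{\ii h}$, where $h=2\pi/N$. As $N\to\infty$,
\begin{align*}
\det\frac{G(h\chi)-e^{\ii h}I}{h}\longrightarrow\det(\chi S-\ii I)
\end{align*}
locally uniformly in $\chi\in\C$. The limit is a nonzero polynomial with the root $\ii/\nu$, whose real part $\operatorname{Im}\nu/|\nu|^2$ is positive. By Hurwitz's theorem, for large $N$ there is an eigenvalue $\zeta=h\chi$ with $\re\zeta>0$. Fix such an $N$. By continuity of eigenvalues, $z^*$ is linearly unstable for all small $\varepsilon>0$. Fix one such $\varepsilon$.

By Proposition~\ref{avoid}, almost every solution avoids $\Sigma$ and is therefore unique. Let $U_0$ and $Z_0$ be as in Proposition~\ref{crit}(ii). Preimages of $Z_0$ under the flow outside $\Sigma$ are null, so almost every solution is outside $Z_0$ at every integer time. Such a solution is outside $U_0$ at arbitrarily large times. Now (\ref{delta}) and (\ref{scale}) prove the theorem, with the same $\delta$ for all $c$ and $\rho$. \qed

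\medskip
\noindent{\bf Example}~~The ring need not be long. Take the $L_1$ norm on $\R^2$, $\alpha=1/2$ and $m=12$. Let the $b_i$ alternate between $(39,1)^T/40$ and $(-1,39)^T/40$. Then $T_l=I+P_l$, where the projections satisfy $\tr(P_1P_2)=-a^2$ with $a=0.95$. With $H=(1+\zeta)(1+2\zeta)$ and $\omega=e^{\ii\pi/6}$,
\begin{align*}
\det\big(G(\zeta)-\omega^2I\big)=(H-\omega^2+\ii a\omega\zeta)(H-\omega^2-\ii a\omega\zeta).
\end{align*}
The first factor is a quadratic with the root $\zeta\approx0.0039+0.3396\,\ii$. So the conclusion of Theorem~\ref{thN} holds on this ring for all small $\varepsilon>0$.

\section{Undirected networks with the $L_1$ norm}

Theorem~\ref{thN} holds for every $\alpha>0$, however small. For the norm used in \cite{CLL}, we now show that symmetric coupling creates a positive threshold, and we find its order. Here $\mathcal D$ consists of the vectors with no zero coordinate, and $P(y)=y\sigma^T/\|y\|_1$, where $\sigma$ is the sign vector of $y$.

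\begin{theorem}\label{thU}
Consider the $L_1$ norm on $\R^n$, $n\ge3$, and $0<\alpha<1$.

(a) If $\alpha<2/(1+\sqrt n)$, then (\ref{alg}) is chattering-free for every undirected network and all bounded, uniformly continuous $f_0,\cdots,f_m$.

(b) If $\alpha<1/(1+\sqrt{e\ln n})$, then for every undirected network and all $b_i\in\mathcal D$, every eigenvalue of (\ref{fr}) at $z^*$ has negative real part.

(c) If $\alpha>\min\{n/(2n-2),\,40/\sqrt{\ln n}\}$, then there are an undirected network and $b_i\in\mathcal D$ for which $z^*$ is linearly unstable. On this network (\ref{alg}) with $f_0\equiv0$, $f_i\equiv b_i$ is not chattering-free.
\end{theorem}

So the infimum of the exponents that allow linear instability on an undirected network is of order $1/\sqrt{\ln n}$. By (a), (c) and Proposition~\ref{crit}(ii), it lies between $\sqrt3-1\approx0.732$ and $0.75$ for $n=3$, and it is exactly $2/3$ for $n=4$. Part (b) uses the $L_p$ sector estimate for symmetric Markov generators \cite{LP}, whose short proof we include. The order $\sqrt{\ln n}$ is suggested by Pisier's link between analytic semigroups and the geometry of $\ell_1^n$ \cite{Pis}.

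\medskip
\noindent{\bf Proof}~~(a) For $u=y/\|y\|_1$, $y\in\mathcal D$, and $\xi\in\R^n$,
\begin{align*}
\xi^TP(y)\xi\le\tfrac12\big(\sigma^Tu+\|\sigma\|_2\|u\|_2\big)\|\xi\|_2^2\le\tfrac12(1+\sqrt n)\|\xi\|_2^2 .
\end{align*}
Integrate the derivative of $\varphi$ along generic segments and extend by continuity. For all $y\neq y'$ this gives
\begin{align*}
(y-y')^T\big(\varphi(y)-\varphi(y')\big)\ge\Big(1-\frac{\alpha(1+\sqrt n)}2\Big)\frac{\|y-y'\|_2^2}{\max\{\|y\|_1,\|y'\|_1\}^\alpha}>0 .
\end{align*}
The matrix $\tilde A$ is symmetric and negative definite. The function
\begin{align*}
W=-\tfrac12(z-z^*)^T(\tilde A^{-1}\otimes I)(z-z^*)
\end{align*}
has $\dot W=-\sum_i(z_i-z_i^*)^T(\varphi(z_i)-\varphi(z_i^*))$, so Proposition~\ref{crit}(i) applies.

(b) Let $q=2\ln n>2$ and $p=q/(q-1)$. For $a\in\C$ write $a^\sharp=a|a|^{p-2}$, with $0^\sharp=0$. At $a\neq0$, the real derivative of $a\mapsto a^\sharp$ is symmetric, with eigenvalues $|a|^{p-2}$ and $(p-1)|a|^{p-2}$. By the Kantorovich inequality, it turns every vector through an angle of at most $\psi<\pi/2$, where
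\begin{align*}
\cos\psi=\frac{2\sqrt{p-1}}p=\frac{2\sqrt{q-1}}q\ge\frac1{\sqrt{\ln n}} .
\end{align*}
Integrating along a segment, we see that $(a-a')\overline{(a^\sharp-a'^\sharp)}$ always lies in the closed convex sector $|\arg w|\le\psi$.

Suppose that (\ref{eig}) holds with $\xi\ne0$ and $\re\zeta\ge0$. Then $\zeta\ne0$, as $\tilde A$ is invertible. Multiply the $k$th coordinate of the $i$th equation by $\overline{(\xi_i^k)^\sharp}$ and sum over $i$ and $k$. By the symmetry of $A$, the left side becomes $-\Lambda$, where
\begin{align*}
\Lambda=\varepsilon\|\xi_1\|_p^p+\sum_{i<j}a_{ij}\sum_k(\xi_i^k-\xi_j^k)\overline{\big((\xi_i^k)^\sharp-(\xi_j^k)^\sharp\big)}
\end{align*}
lies in the sector. The right side becomes $\zeta(X+\beta Y)$, where $X=\sum_i\|z_i^*\|_1^\alpha\|\xi_i\|_p^p>0$ and $Y$ collects the terms containing $P(z_i^*)$. We have
\begin{align*}
\|P(z_i^*)\xi_i\|_p\le\|\xi_i\|_1\le n^{1/q}\|\xi_i\|_p=\sqrt e\,\|\xi_i\|_p ,
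\end{align*}
so $|Y|\le\sqrt e\,X$ by H\"older's inequality. The angle between $-\zeta$ and the sector is at least $\pi/2-\psi$. Hence
\begin{align*}
|\zeta|X\cos\psi\le|\Lambda+\zeta X|=\beta|\zeta||Y|\le\beta\sqrt e\,|\zeta|X .
\end{align*}
Thus $\beta\ge1/\sqrt{e\ln n}$, contrary to the assumption on $\alpha$.

(c) \emph{Step 1: a reduction.} Let $e_1,\cdots,e_n$ be the standard basis. Let $\mathcal Q$ be the convex hull of the matrices $e_k\sigma^T$ with $\sigma\in\{\pm1\}^n$ and $\sigma^k=1$. We claim that it suffices to find an undirected network, matrices $Q_i\in\mathcal Q$, a number $\zeta$ with $\re\zeta>0$, and $\xi\ne0$ such that
\begin{align}\label{relax}
\sum_j\tilde a_{ij}\xi_j=\zeta(I+\beta Q_i)\xi_i,\qquad i=1,\cdots,m .
\end{align}
Indeed, $e_k\sigma^T$ is the limit of $P(y)$ as $y\to e_k$ in the open orthant with signs $\sigma$. So $I+\beta Q_i$ is a limit of finite sums $\sum_{l\ge0}T_{il}$, where $T_{il}=T(y^{il})$ and $y^{il}\in\mathcal D$. The determinant of (\ref{relax}) is a polynomial in $\zeta$ which is nonzero at $\zeta=0$. By Hurwitz's theorem, it keeps a root with positive real part when each $I+\beta Q_i$ is replaced by a sufficiently close sum.

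Give node $i$ the equilibrium value $y^{i0}$. For each $l\ge1$, attach to it a new leaf with equilibrium value $y^{il}$, by an undirected edge of weight $K$. Eliminating the leaves from (\ref{eig}) for the enlarged network gives
\begin{align*}
\sum_j\tilde a_{ij}\xi_j=\zeta\Big[T_{i0}+\sum_{l\ge1}T_{il}\big(I+\zeta T_{il}/K\big)^{-1}\Big]\xi_i .
\end{align*}
For large $K$, Hurwitz's theorem again gives a root with positive real part. This proves the claim.

\emph{Step 2: the case $\alpha>n/(2n-2)$.} Here $\beta(n-2)>n$. Take $m=1$, $\tilde A=-\varepsilon$, $\xi_1=\mathbf 1=(1,\cdots,1)^T$ and $Q_1=\frac1n\sum_ke_k(2e_k-\mathbf 1)^T$. Then (\ref{relax}) becomes $-\varepsilon=\zeta(1-\beta(n-2)/n)$, whose solution $\zeta$ is positive. The network produced by Step 1 is a star with $n$ nodes.

\emph{Step 3: the case $\alpha>40/\sqrt{\ln n}$.} Put $N=\lceil32/\alpha\rceil$ and $d=N^2$. Then $33\le N\le33/\alpha$, $\beta\ge32/N$ and $2^{2d+4}\le n$. Erd\H os and Sachs \cite{ES} proved that for each $l\ge3$ there is a $3$-regular graph of girth at least $l$ with at most $2^{l+1}$ vertices. Take a connected one with $l=2d+3$. Give its edges unit weights and set $\varepsilon=1/d$. It has $m\le n$ nodes, which we identify with the first $m$ coordinates of $\R^n$.

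Let $\pi_i^r\in\R^n$ be the uniform probability vector on the nodes at distance $r$ from $i$. By the bound on the girth, there are $3\cdot2^{r-1}$ such nodes for $1\le r\le d+1$, and
\begin{align*}
\sum_ja_{ij}\pi_j^r=\pi_i^{r-1}+2\pi_i^{r+1}-3\pi_i^r,\qquad 1\le r\le d .
\end{align*}
Define
\begin{align*}
\omega=e^{2\pi\ii/N},\qquad\zeta=1-\omega,\qquad \xi_i=\sum_{r=1}^d\omega^r\pi_i^r .
\end{align*}
Then $\re\zeta>0$, $4/N\le|\zeta|\le2\pi/N$ and $\|\xi_i\|_1=d$. Shifting the index $r$ shows that $\sum_j\tilde a_{ij}\xi_j$ differs from $(\omega+2\bar\omega-3)\xi_i$ by at most $7$ in $L_1$ norm: the end terms contribute at most $6$, and the pinning at most $1$. Also $\omega+2\bar\omega-3=\zeta-2|\zeta|^2$. So the vector $\eta_i=(\sum_j\tilde a_{ij}\xi_j-\zeta\xi_i)/(\beta\zeta)$ satisfies
\begin{align*}
\|\eta_i\|_1\le\frac{2|\zeta|d+7/|\zeta|}{\beta}\le\frac{15N}{\beta}\le\frac{15d}{32}\le\frac d2-1 .
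\end{align*}

It remains to find $Q_i\in\mathcal Q$ with $Q_i\xi_i=\eta_i$. For each $k$, the set
\begin{align*}
\{\sigma^T\xi_i:\ \sigma\in[-1,1]^n,\ \sigma^k=1\}\subset\C
\end{align*}
is compact and convex. Since $|\xi_i^k|\le1/3$, its support function in any direction $e^{\ii t}$ is at least
\begin{align*}
\sum_{r=1}^d|\cos(2\pi r/N-t)|-\frac23\ \ge\ \sum_{r=1}^d\cos^2(2\pi r/N-t)-1=\frac d2-1 .
\end{align*}
Hence it contains the disc of radius $d/2-1$ about $0$. Write $\eta_i=\sum_k\lambda_k\gamma_ke_k$ with $\lambda_k\ge0$, $\sum_k\lambda_k=1$ and $|\gamma_k|=\|\eta_i\|_1$. Choose $\sigma_k\in[-1,1]^n$ with $k$th coordinate $1$ and $\sigma_k^T\xi_i=\gamma_k$. Then $Q_i=\sum_k\lambda_ke_k\sigma_k^T$ belongs to $\mathcal Q$, and (\ref{relax}) holds.

The last assertion of (c) follows from Proposition~\ref{crit}(ii). \qed

\section{The discontinuous algorithm}

In this section $\alpha=1$, and solutions are taken in the sense of Filippov. That is, $\dot x_i=f_i(x_i)+cu_i$ almost everywhere, where $u_i=y_i/\|y_i\|$ if $y_i\ne0$, and $\|u_i\|\le1$ otherwise. The synchronous motion $x_i\equiv s$ is a solution exactly when $c\ge c_*$, where
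\begin{align*}
c_*=\sup_{t\ge0}\max_i\|f_i(s(t))-f_0(s(t))\| .
\end{align*}
Whether $c>c_*$ also makes it attracting depends again on the norm.

\begin{theorem}\label{thD}
Let $\alpha=1$.

(a) Suppose that the norm is Euclidean, the $f_i$ are bounded and uniformly continuous, and $c>c_*$. Then for every network there are $r,C>0$ such that every solution with $e_0=\max_i\|x_i(0)-s(0)\|\le r$ satisfies $x_i(t)=s(t)$ for all $i$ and all $t\ge Ce_0$. If $f_0,\cdots,f_m$ are constant, one can take $r=\infty$.

(b) Suppose that the norm is not Euclidean, $n\ge3$, and $A$ is irreducible with $m\ge3$. Then for every $c>0$ and all small $\varepsilon>0$ there are constant $f_0,\cdots,f_m$ with $c_*<c$, and nonzero vectors $v_i$, such that $x_i(t)=s(t)+(t+t_0)v_i$ is a solution for every $t_0\ge0$.
\end{theorem}

In case (b), solutions starting arbitrarily near the target, or exactly on it, leave it at constant speed.

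\medskip
\noindent{\bf Proof}~~(a) The functions $b_i(t)=f_i(s(t))-f_0(s(t))$ are uniformly continuous. Given $\eta>0$, choose $h>0$ so that the averages $\bar b_i(t)=\frac1h\int_t^{t+h}b_i$ satisfy $\|\bar b_i-b_i\|\le\eta$. They also satisfy $\|\bar b_i\|\le c_*$ and $\|d\bar b_i/dt\|\le2c_*/h$. Define
\begin{align*}
W=\sum_ip_i\big(c\|y_i\|+\langle\bar b_i,y_i\rangle\big),\qquad w_i=cu_i+\bar b_i,\qquad |w|^2=\sum_i\|w_i\|^2 .
\end{align*}
Then $(c-c_*)\sum_ip_i\|y_i\|\le W\le2c\sum_ip_i\|y_i\|$. For almost every $t$ we have $\frac d{dt}\|y_i\|=\langle u_i,\dot y_i\rangle$, since both sides vanish almost everywhere on $\{t: y_i(t)=0\}$. When $W$ is small enough, uniform continuity of $f_i$ gives $\|v_i-w_i\|\le2\eta$. By (\ref{M}), we then have almost everywhere
\begin{align*}
\dot W=\sum_{i,j}p_i\tilde a_{ij}\langle w_i,v_j\rangle+\sum_ip_i\Big\langle\frac{d\bar b_i}{dt},y_i\Big\rangle
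\le-\mu|w|^2+C_1\eta|w|+\frac{2c_*}{h(c-c_*)}W ,
\end{align*}
where $C_1=2\sum_{i,j}p_i|\tilde a_{ij}|$. If $W>0$, some $u_i$ is a unit vector, so $|w|\ge c-c_*$. Take $\eta=\mu(c-c_*)/(2C_1)$. Then there is $W_0>0$ such that
\begin{align*}
\dot W\le-\frac{\mu}{4}(c-c_*)^2\qquad\text{for almost every $t$ with } 0<W(t)\le W_0 .
\end{align*}
If $W(0)<W_0$, then $W$ vanishes from time $4W(0)/(\mu(c-c_*)^2)$ on. For constant $f_i$ the two error terms are absent, and no restriction on $W(0)$ is needed.

(b) A Chebyshev centre of a set is the centre of a smallest ball containing it. We use the following classical result.

\begin{propo}[Klee \cite{Klee}, Garkavi \cite{Gar}]\label{GK}
In a finite dimensional real normed space, every three-point set has a Chebyshev centre in its convex hull if and only if the dimension is at most two or the norm is Euclidean.
\end{propo}

Take points $q_1,q_2,q_3$ with no Chebyshev centre in their convex hull. Translate them so that $0$ is a Chebyshev centre. Proposition~\ref{GK}, applied to their affine hull, gives a point $w$ of their convex hull that minimizes $\max_l\|w-q_l\|$ over the affine hull. This minimum exceeds $\max_l\|q_l\|$. After rescaling, we may assume that
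\begin{align*}
\max_l\|q_l\|<1=\max_l\|w-q_l\| .
\end{align*}
All three vectors $\hat u_l=w-q_l$ have norm $1$. Indeed, if for example $\|\hat u_3\|<1$, then moving $w$ slightly towards the midpoint of $q_1$ and $q_2$ would lower the maximum. Every side of the triangle is shorter than $2$, so $w$ lies on none of them. Hence $\sum_l\lambda_l\hat u_l=0$ with all $\lambda_l>0$, and $\|w-\hat u_l\|<1$.

Since $A$ is irreducible, its range is the orthogonal complement of a positive vector $(\varpi_i)$. Split the nodes into three nonempty classes, and let $l(i)$ be the class of $i$. Choose $\rho_i>0$ with $\sum_i\varpi_i\rho_i\hat u_{l(i)}=0$, and solve $\sum_ja_{ij}v_j'=\rho_i\hat u_{l(i)}$ for $v'$. For small $\eta>0$, the vectors $\hat v_i=w+\eta v_i'$ satisfy
\begin{align*}
\sum_ja_{ij}\hat v_j=\eta\rho_i\hat u_{l(i)},\qquad\|\hat v_i-\hat u_{l(i)}\|<1 .
\end{align*}
In particular $\hat v_i\ne0$. By continuity, for all small $\varepsilon>0$ the vectors $\hat y_i=\sum_j\tilde a_{ij}\hat v_j$ are nonzero, and $b_i=\hat v_i-\hat y_i/\|\hat y_i\|$ has norm less than $1$. Take $f_0\equiv0$, $f_i\equiv cb_i$ and $v_i=c\hat v_i$. Then $c_*<c$, and substitution shows that $x_i=s+(t+t_0)v_i$ solves (\ref{alg}). \qed

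\section{Conclusions}

We have shown that the norm in a normalized pinning law matters once the nodes differ. For $0<\alpha<1$ and bounded, uniformly continuous node dynamics, every norm makes the position errors small at high gain, but only Euclidean norms do the same for the velocity errors on all rooted directed networks. For the $L_1$ norm, symmetric coupling excludes linear instability only up to an exponent of order $1/\sqrt{\ln n}$. For $\alpha=1$ and $n\ge3$, only Euclidean norms guarantee local finite time synchronization for every gain above the mismatch.

Two questions remain open. We do not know whether the characterization for $\alpha=1$ extends to $n=2$. Also, Theorem~\ref{thU}(b) is a local statement, and we do not know whether undirected networks are chattering-free in its whole range of exponents.

\end{document}
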